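# Optimal Estimation of Wasserstein Distances under Local Differential Privacy by Randomly Cut Wavelets

Claude

*Autonomous unpublished manuscript*

## Abstract

The wavelet method of Zhao et al. learns a distribution on $[0,1]$ under local differential privacy (LDP) with Wasserstein error $O(\ln N/N)$, where $N=\epsilon\sqrt n$ and $\epsilon\le1$. We determine how much of the logarithm is needed when the data are compared with $M$ candidate distributions. The optimal error for estimating all $M$ Wasserstein distances is
$$\Theta\big(\min\{\ln\ln(8M),\ln N\}/N\big).$$
The same additive error suffices to select the closest candidate, with approximation factor one. Thus a single Wasserstein distance is as easy to estimate as a mean, and the known bound is the case of exponentially many candidates. Our protocol is non-interactive and uses Haar wavelets whose signs change at random points shared by all users. We prove that shared randomness is necessary for this rate: every fixed collection of randomizers has error $\Omega(\sqrt{\ln\ln N}/N)$, even for the distance to the uniform distribution.

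## 1 Introduction

Under LDP, a server studies a population while seeing only randomized reports. For numerical attributes, accuracy is commonly measured by the Wasserstein distance $W$ [1, 2]. Often this distance is itself the quantity of interest. An analyst may want to measure drift from a reference, compare two populations, or choose among several estimates. Throughout, there are $n$ users, the privacy budget is $\epsilon\le1$, and $N=\epsilon\sqrt n$.

**Existing solutions.** The direct approach learns the cumulative distribution function (cdf) and computes distances from the estimate. With the Haar wavelet method of Zhao et al. [1], the error is $O(\ln N/N)$. Liu, Chang and Hu [3] showed that this order is optimal for learning the cdf in $L^2$. Generic private hypothesis selection works in total variation, loses a constant factor, and needs a number of users at least linear in the number of candidates [4–6].

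**Our proposal.** We estimate the distance without first learning the cdf to the same accuracy. Besides Haar coefficients, users report on one random cut point in each dyadic cell. The server splits the absolute value function into pieces of increasing smoothness and integrates each piece with the cut points of a different level.

Our results are the following.

- For any $M$ candidates, we estimate all distances with error $O(\min\{\ln\ln(8M),\ln N\}/N)$ (Theorem 1). This is optimal for every $M$ (Theorem 2).
- Without shared randomness, error $\Omega(\sqrt{\ln\ln N}/N)$ is unavoidable for a single distance (Theorem 3). This covers the method of [1] with any basis, sample allocation and decoder.
- For ordinary Haar reports with equal allocation, the best decoder of a single distance has error $\Theta(\sqrt{\ln N}/N)$ (Theorem 4).

**Roadmap.** Sections 2 and 3 give the background and the problem. Section 4 describes the protocol, and Section 5 analyzes it. Section 6 proves the lower bounds. Section 7 reviews related work, and Section 8 concludes.

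## 2 Preliminaries

We assume that $N$ exceeds a large absolute constant. All constants, including those hidden in $\lesssim$, are absolute.

### 2.1 Local Differential Privacy

**Definition 1.** A randomizer $Q$ on $[0,1]$, with a standard Borel output space, is $\epsilon$-LDP if $Q(S\mid x)\le e^\epsilon Q(S\mid x')$ for all inputs $x,x'$ and events $S$.

In a *protocol*, a public seed, independent of the data, determines one $\epsilon$-LDP randomizer per user. The users apply them independently. The server sees the seed and the reports.

A protocol has $R$ *configurations* if its list of randomizers takes at most $R$ values, up to reordering the users. We call it *fixed* if $R=1$. The protocols of [1, 2] are fixed.

Let $\bar Q$ be the output law of $Q$ on a uniform input, and let $q_y(x)$ be the density of $Q(\cdot\mid x)$ with respect to $\bar Q$ at $y$. The following bound is standard (see [7, 8]).

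**Lemma 1.** We have $q_y(x)\ge1/e$. For any orthonormal mean-zero functions $\phi_k\in L^2[0,1]$,
$$\sum_k\langle q_y,\phi_k\rangle^2\le3\epsilon^2 .$$

*Proof.* By privacy, we may take $q_y(x)\in[e^{-\epsilon},e^\epsilon]$. Apply Bessel's inequality to $q_y-1$, and use $(e^\epsilon-1)^2\le3\epsilon^2$. ∎

### 2.2 Wavelet

Let $\mathcal D_j$ consist of the $2^j$ dyadic cells $(a,b]$ of length $2^{-j}$. We put the point $0$ in the first cell and accordingly read $F(0)$ as $0$ for a cdf $F$. This changes no integral.

For $I\in\mathcal D_j$ with midpoint $m_I$, let $h_I$ equal $2^j$ on the left half of $I$, $-2^j$ on the right half, and $0$ elsewhere. The functions $2^{-j/2}h_I$ are the orthonormal Haar wavelets. The primitive $\Lambda_I(u)=\int_0^uh_I$ is a tent on $I$ with height $1/2$ and area $2^{-j-2}$.

For a cut point $u\in I=(a,b]$, let $D_I(u)$ be the mass of $I$ up to $u$ minus its mass beyond $u$. Then
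$$F(u)=\tfrac12\big(F(a)+F(b)+D_I(u)\big).\tag{1}$$
Applying (1) repeatedly at midpoints gives, at every endpoint $u$ of a cell in $\mathcal D_j$,
$$F(u)=u+\sum_{l<j}\sum_{I\in\mathcal D_l}D_I(m_I)\Lambda_I(u).\tag{2}$$

### 2.3 Probabilistic Tools

Let each of $S_1,\dots,S_M$ be a sum of independent centered variables. We use two maximal inequalities [9, Chapter 2]. If the squared ranges of the summands add up to at most $V$ in each sum, Hoeffding's inequality gives
$$\mathbb E\max_m|S_m|\lesssim\sqrt{V\ln(2M)}.\tag{3}$$
If each sum has variance at most $V$ and summands bounded by $B$, Bernstein's inequality gives
$$\mathbb E\max_m|S_m|\lesssim\sqrt{V\ln(2M)}+B\ln(2M).\tag{4}$$

We also use moment matching ([10]; [11, Lemma 1]). There is $c_0>0$ such that, for every even $d\ge2$, two symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ have equal moments up to order $d$ and satisfy
$$\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_0/d.\tag{5}$$

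## 3 Problem Formulation and Existing Solutions

### 3.1 Problem Formulation

As in [1], the users hold arbitrary values $x_1,\dots,x_n\in[0,1]$ with empirical cdf $F$, and $W(F,G)=\int_0^1|F-G|$. Let $\mathcal G$ be a family of at most $M$ cdfs on $[0,1]$, chosen before the seed and the reports are generated.

**Distance estimation.** The server outputs numbers $\hat W(G)$. Its error is
$$\mathrm{Dist}=\sup_{x_1,\dots,x_n}\mathbb E\max_{G\in\mathcal G}|\hat W(G)-W(F,G)|.$$

**Selection.** The server outputs $\hat G\in\mathcal G$. Its error is
$$\mathrm{Sel}=\sup_{x_1,\dots,x_n}\mathbb E\Big[W(F,\hat G)-\min_{G\in\mathcal G}W(F,G)\Big].$$

Choosing a minimizer of $\hat W$ gives $\mathrm{Sel}\le2\,\mathrm{Dist}$. We write
$$\ell=\min\{\ln\ln(8M),\ln N\}.$$

Our lower bounds draw the data independently from a cdf $P$. Since then $\operatorname{Var}F(u)\le1/(4n)$,
$$\mathbb EW(F,P)\le\frac1{2\sqrt n}\le\frac1{2N}.\tag{6}$$

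### 3.2 Plug-in Estimation

The method of [1] assigns each user to a level, privately estimates the Haar coefficients of that level, and substitutes them into (2). With about $\log_2N$ levels, Theorem 1 of [1] gives $\mathbb EW(\hat F,F)\lesssim\ln N/N$. By the triangle inequality, $\hat W(G)=W(\hat F,G)$ obeys the same bound.

**Drawback of plug-in estimation.** For the single candidate $G=F$, the plug-in error equals $W(\hat F,F)$. By Lemma 7 below and (6), its worst-case expectation is $\Omega(\ln N/N)$ for every protocol. Hence no general-purpose estimate of the cdf removes the logarithm.

## 4 Our Proposal

### 4.1 Intuition

Noise in $\hat F$ biases $\int|\hat F-G|$ because the absolute value has a kink. We approximate $|x|$ by a sum of pieces, where piece $j$ has height about $s_j$ and curvature at most $1/s_j$.

A sharply curved piece is low, so a few random points suffice to integrate it. We can afford accurate values of $F$ at those points. A tall piece needs many points, where the values are noisier. However, it is almost linear on the scale of that noise, so the errors average out.

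### 4.2 Parameter Selection and Sample Allocation

Let $J=\lceil\log_2N\rceil$. Put $L=\lceil\log_2\ln(8M)\rceil$ if $\ln(8M)\le\sqrt N$, and $L=J$ otherwise. In both cases $1\le L\le J$ and $L\lesssim\ell$.

The seed consists of independent uniform points $U_I\in I$, one for each cell of levels $L,\dots,J$. There are two kinds of questions.

- The *midpoint question* of level $j$, for $0\le j<J$, cuts every $I\in\mathcal D_j$ at $m_I$.
- The *random question* of level $j$, for $L\le j\le J$, cuts every $I\in\mathcal D_j$ at $U_I$.

Each user independently picks at most one question. A question of level $j$ has probability
$$w_j=\frac1{2L}\quad(j<L),\qquad w_j=\frac1{8(j-L+1)^2}\quad(j\ge L).$$
The total is at most $1/2+\pi^2/24<1$. With the remaining probability the user sends nothing.

### 4.3 Encoding and Perturbation

For a question of level $j$, the user forms $\mathbf v\in\{0,\pm1\}^{\mathcal D_j}$. Its only nonzero entry is at the cell containing her value. That entry is $+1$ if the value is at most the cut point, and $-1$ otherwise.

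She reports the question and a vector $\mathbf Y\in\{\pm1\}^{\mathcal D_j}$ with law
$$\mathrm P(\mathbf Y=\mathbf y)=2^{-2^j}\big(1+\rho\langle\mathbf y,\mathbf v\rangle\big),\qquad\rho=\tanh(\epsilon/2)\in[\epsilon/3,\epsilon/2].$$
This is the randomizer of [1] with the largest subset size. It is $\epsilon$-LDP for every seed, because $(1+\rho)/(1-\rho)=e^\epsilon$. Also $\mathbb E\mathbf Y=\rho\mathbf v$, and $\mathbb E\mathbf Y\mathbf Y^\top$ is the identity.

### 4.4 Aggregation

For each question, the server adds the reports and divides by $n\rho w_j$. Given the seed, this estimates $D_I$ at each cut point without bias. Denote the errors by $\eta_I$ for midpoint questions and $\eta'_I$ for random questions.

The server computes $\hat F$ at dyadic points by (2), and then $\hat F(U_I)$ by (1). Put
$$\xi_j=\sum_{l<j}\sum_{I\in\mathcal D_l}\eta_I\Lambda_I .$$
This function is linear on each $I\in\mathcal D_j$, so for such a cell
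$$r_I:=\hat F(U_I)-F(U_I)=\xi_j(m_I)+\eta_I'/2.\tag{7}$$

**Lemma 2.** Condition on the seed. Let $\boldsymbol\eta^\omega$ be the error vector of question $\omega$, and $w_\omega$ its probability. For any vectors $\mathbf b^\omega$,
$$\mathbb E\Big(\sum_\omega\langle\mathbf b^\omega,\boldsymbol\eta^\omega\rangle\Big)^2\le\frac9{N^2}\sum_\omega\frac{\|\mathbf b^\omega\|_2^2}{w_\omega}.$$
In particular, $\mathbb E\xi_L(u)^2\lesssim L^2/N^2$ for all $u$, and $\mathbb Er_I^2\lesssim L^2(j-L+1)^3/N^2$ for $I\in\mathcal D_j$, $j\ge L$.

*Proof.* The users are independent. The uncentered contribution of one user has second moment $\sum_\omega\|\mathbf b^\omega\|_2^2/(n^2\rho^2w_\omega)$. This gives the first claim.

The expressions $\xi_L(u)$ and (7) involve at most one coordinate per level, with coefficient at most $1/2$. Finally, $\sum_{l<L}1/w_l=2L^2$ and $\sum_{l=L}^j1/w_l\le8(j-L+1)^3$. ∎

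### 4.5 Post-Processing

Let $H_s$ be the Huber function, equal to $x^2/(2s)$ for $|x|\le s$ and to $|x|-s/2$ otherwise. Define
$$s_j=\frac LN\,2^{(j-L)/4},\qquad\kappa_j=H_{s_j}-H_{s_{j+1}}\ \ (L\le j<J),\qquad\kappa_J=H_{s_J}.$$
Our estimator is
$$\hat W(G)=\sum_{j=L}^J2^{-j}\sum_{I\in\mathcal D_j}\kappa_j\big(\hat F(U_I)-G(U_I)\big).\tag{8}$$

**Lemma 3.** For every real $x$:

1. $\sum_j\kappa_j(x)$ is within $s_L/2$ of $|x|$.
2. $0\le\kappa_j(x)\le s_j$ for $j<J$.
3. $\sum_j|\kappa_j'(x)|\le1$.
4. Each $\kappa'_j$ is $(1/s_j)$-Lipschitz.

*Proof.* The sum telescopes to $H_{s_L}$. The value $H_s(x)$ decreases in $s$ and lies between $|x|-s/2$ and $|x|$. This gives the first two claims.

The derivative $H_s'(x)$ is $x/s$ clipped to $[-1,1]$. Hence every nonzero $\kappa_j'(x)$ has the sign of $x$, and their sum is $H'_{s_L}(x)$. This gives the third claim. The fourth follows from $0\le H_s''\le1/s$ almost everywhere. ∎

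### 4.6 Discussion

**Complexity.** A report has $O(N)$ bits. After aggregation, (8) takes $O(N)$ operations and evaluations of $G$. The users need to know $M$, but not the candidates.

## 5 Theoretical Analysis

Write $g=F-G$, and let $W^*(G)$ be (8) with $F$ in place of $\hat F$. We call $W^*-W$ the approximation error and $\hat W-W^*$ the estimation error. In Sections 5.1 and 5.2 we assume $\ln(8M)\le\sqrt N$, so that $\ln(2M)\le2^L$.

### 5.1 The Approximation Error

**Lemma 4.** $\mathbb E\max_G|W^*(G)-W(F,G)|\lesssim L/N$.

*Proof.* By Lemma 3, $W(F,G)$ is within $s_L/2$ of $\sum_j\int\kappa_j(g)$.

The function $\kappa_J$ is 1-Lipschitz, and $g$ has total variation at most 2. Hence, for every seed,
$$\Big|2^{-J}\sum_{I\in\mathcal D_J}\kappa_J(g(U_I))-\int_0^1\kappa_J(g)\Big|\le2^{1-J}\le\frac2N.\tag{9}$$

For $j<J$, the terms $2^{-j}\kappa_j(g(U_I))$ are independent, with means $\int_I\kappa_j(g)$. Their squared ranges add up to at most
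$$\sum_{j\ge L}2^{-j}s_j^2\le4\cdot2^{-L}s_L^2 .$$
By (3), the expected maximal deviation of their sum is $O(s_L)$. ∎

### 5.2 The Estimation Error

For $I\in\mathcal D_j$ with $L\le j\le J$, define
$$c_I=2^{-j}\kappa_j'(g(U_I)),\qquad B_I=\sum_{I'\subseteq I}|c_{I'}|,\qquad\beta_j=\max_G\Big(\sum_{I\in\mathcal D_j}B_I^2\Big)^{1/2},$$
where $I'$ ranges over cells of levels $j,\dots,J$. These quantities depend on the seed but not on the reports. The next lemma shows that the sensitivities $c_I$ do not accumulate across levels.

**Lemma 5.** $\mathbb E\beta_l^2\le12\cdot2^{-l}$ for $L\le l\le J$.

*Proof.* Fix $G$ and $I\in\mathcal D_l$. By Lemma 3,
$$\mathbb E[2^lB_I]=2^l\int_I\sum_{j\ge l}|\kappa'_j(g)|\le1.$$
The variable $2^lB_I$ is a sum of independent terms whose squared ranges total at most $\sum_{j\ge l}2^{l-j}\le2$. By Hoeffding's inequality, $X=(2^lB_I-1)_+$ satisfies $\mathrm P(X>t)\le e^{-t^2}$. Thus $\mathbb Ee^{X^2/2}\le2$, and
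$$\mathbb E\exp\big((2^lB_I)^2/4\big)\le2e^{1/2}\le e^2.$$

Different cells of $\mathcal D_l$ use disjoint parts of the seed. Bounding the maximum of the exponentials by their sum and applying Jensen's inequality gives
$$\mathbb E[4^l\beta_l^2/4]\le\ln M+2\cdot2^l\le3\cdot2^l.\qquad∎$$

**Lemma 6.** $\mathbb E\max_G|\hat W(G)-W^*(G)|\lesssim L/N$.

*Proof.* Taylor's formula and Lemma 3 give
$$\Big|\hat W(G)-W^*(G)-\sum_Ic_Ir_I\Big|\le\sum_{j=L}^J2^{-j}\sum_{I\in\mathcal D_j}\frac{r_I^2}{2s_j}.$$
The right side does not depend on $G$. By Lemma 2, its expectation is at most a constant times
$$\frac LN\sum_{k\ge0}(k+1)^32^{-k/4}\lesssim\frac LN.$$

By (7), the linear term has the form
$$\sum_Ic_Ir_I=\sum_Ic_I\,\xi_L(m_I)+\sum_{\omega\text{ of level}\ge L}\langle\mathbf b^\omega,\boldsymbol\eta^\omega\rangle,\qquad|b^\omega_I|\le B_I/2.\tag{10}$$
Indeed, $\eta'_I$ has coefficient $c_I/2$, and $\eta_I$ has coefficient $\sum_{I'\subsetneq I}c_{I'}\Lambda_I(m_{I'})$.

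*Levels below $L$.* Group the first sum in (10) by cells of $\mathcal D_L$, on which $\xi_L$ is linear. By Cauchy–Schwarz, for every $G$ its absolute value is at most
$$\beta_L\Big(\sum_{(a,b]\in\mathcal D_L}\big(\xi_L(a)^2+\xi_L(b)^2\big)\Big)^{1/2}.$$
By Lemmas 2 and 5, the expectation is $O(2^{-L/2}\cdot2^{L/2}L/N)=O(L/N)$.

*Levels $l\ge L$.* Condition on the seed and fix a question $\omega$ of level $l$. Then $\langle\mathbf b^\omega,\boldsymbol\eta^\omega\rangle$ is a sum of $n$ independent centered terms. Its variance is at most $9\beta_l^2/(N^2w_l)$. Since $n\rho\ge N^2/3$, each term is bounded by
$$\frac{2\|\mathbf b^\omega\|_1}{n\rho w_l}\le\frac{3\cdot2^{l/2}\beta_l}{N^2w_l}.$$
Apply (4), and then average over the seed using Lemma 5. Because $\ln(2M)\le\min\{2^L,\sqrt N\}$,
$$\mathbb E\max_G|\langle\mathbf b^\omega,\boldsymbol\eta^\omega\rangle|\lesssim\frac{(l-L+1)2^{-(l-L)/2}}N+\frac{J^2}{N^{3/2}}.$$
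There are at most two questions per level, so these bounds add up to $O(1/N)$. ∎

### 5.3 The Overall Bound

**Theorem 1.** For every family of at most $M$ candidates, the protocol of Section 4 satisfies
$$\mathrm{Dist},\ \mathrm{Sel}\ \lesssim\ \frac{\min\{\ln\ln(8M),\ \ln N\}}N.$$

*Proof.* If $\ln(8M)\le\sqrt N$, combine Lemmas 4 and 6.

Otherwise $L=J$, and (8) has a single level. By Lemma 3 and (9), every $G$ satisfies
$$|\hat W(G)-W(F,G)|\le\frac{s_J}2+\frac2N+2^{-J}\sum_{I\in\mathcal D_J}|r_I|.$$
Lemma 2 bounds the expectation by $O(J/N)$. In both cases $L\lesssim\ell$, and $\mathrm{Sel}\le2\,\mathrm{Dist}$. ∎

Taking $\mathcal G$ to be a finite $1/N$-net of all distributions recovers the bound of [1]. We note three further consequences.

**Two private populations.** Let $G$ be the empirical cdf of another $n$ users who run the protocol with the same seed and $M=1$. Use their estimates of $G(U_I)$ in (8). Then $r_I$ becomes a difference of two errors of the form (7), and the bounds in the proof of Lemma 6 apply to each. The distance between the populations is therefore estimated with error $O(1/N)$.

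**Parameter tuning.** In the experiments of [1], the best truncation level depends on the data. One can build $M$ estimates from a random half of the users and select among them with the other half. The cdf of a random half is within $O(n^{-1/2})$ of $F$ in expectation. So the chosen estimate is within $O(\ln\ln(8M)/N)$ of the best one.

**Spiky data.** Rounding locations and cumulative masses gives an $O(1/N)$-net of size $N^{O(k)}$ for distributions with $k$ atoms. We can thus match the best $k$-atom approximation of any dataset up to an additive $O(\ln(k\ln N)/N)$.

## 6 Lower Bounds

In this section the protocol may depend on the candidates.

### 6.1 Impact of the Number of Candidates

**Lemma 7.** Let $K\ge18$ be an integer with $2\pi K^2\le N$. For $\theta\in[-1/N,1/N]^K$, the function
$$P_\theta(u)=u+\sum_{k=1}^K\theta_k\sin(\pi ku)$$
is a cdf. There is a prior on $\theta$ such that, for data drawn independently from $P_\theta$, every protocol and every estimated cdf $\hat G$ satisfy
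$$\mathbb EW(P_\theta,\hat G)\ge\frac{\ln K}{960N}.$$

Appendix A proves this by adapting the van Trees argument of [3] from $L^2$ to $L^1$.

**Theorem 2.** For every $M$, there is a family of at most $M$ candidates on which every protocol has $\mathrm{Dist}\gtrsim\ell/N$. If $M$ exceeds an absolute constant, the same holds for $\mathrm{Sel}$.

*Proof.* Suppose first that $\ell$ exceeds a large constant. Take the largest $K$ with $(2K+1)^K\le M$ and $2\pi K^2\le N$. Since $(2K+1)^K\le e^{2K^2}$, we have $\ln K\ge\ell/3$.

Let $\mathcal G$ consist of the $P_\theta$ whose coordinates are multiples of $1/(NK)$. Every $P_\theta$ is within $1/N$ of $\mathcal G$. Hence
$$W(F,\hat G)-\min_GW(F,G)\ge W(P_\theta,\hat G)-2W(F,P_\theta)-1/N.$$
Lemma 7 and (6) give $\mathrm{Sel}\ge(\ln K/960-2)/N\gtrsim\ell/N$. The bound on $\mathrm{Dist}$ follows.

For bounded $\ell$, use the point mass at $0$, whose distance to $F$ is the sample mean. Estimating the mean of $n$ bits under 1-LDP has worst-case expected error $\Omega(n^{-1/2})$ [12]. This is $\Omega(1/N)$ when $\epsilon$ is bounded below. For small $\epsilon$, use the $\Omega(1/N)$ bound for a Bernoulli mean [7] and subtract the sampling error $\epsilon/(2N)$. ∎

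### 6.2 Impact of Shared Randomness

For a list of randomizers, define the information about a cell $I$ as
$$A_I=\sum_Q\int\langle q_y,h_I\rangle^2\,d\bar Q(y),$$
where the sum runs over the list.

**Lemma 8.** Fix $n$ randomizers and a finite set $\mathcal S$ of cells with $A_I\le A$. Let $d\ge2$ be even and $\alpha^2=d/(e^3A)$. Suppose that $\mu+\sum_{I\in\mathcal S}\theta_Ih_I(u)\,du$ is a probability law whenever all $|\theta_I|\le\alpha$.

Under hypothesis $b\in\{0,1\}$, draw the $\theta_I/\alpha$ independently from the law $\nu_b$ in (5), and then draw the data independently from the resulting law. The two laws of the reports are within $|\mathcal S|e^{-d/2}$ in total variation.

The proof is in Appendix B. Informally, the lemma says that error $O(1/N)$ requires level $j$ to receive a share $\Omega(1/j)$ of the information. These shares are not summable.

**Theorem 3.** Let $G_{\rm unif}$ be the uniform distribution and $G_{\rm zero}$ the point mass at $0$. For every protocol with $R$ configurations, both $\mathrm{Dist}$ on $\{G_{\rm unif}\}$ and $\mathrm{Sel}$ on $\{G_{\rm unif},G_{\rm zero}\}$ are at least
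$$\frac1N\Big(c\sqrt{\frac{\ln\ln N}R}-1\Big),$$
where $c>0$ is an absolute constant.

*Proof.* **A neglected level.** Let $j_0\ge3$ be a large constant. Put $j_1=\lfloor\frac12\log_2N\rfloor$ and $\lambda=\sum_{j=j_0}^{j_1}1/j$, so that $\lambda\asymp\ln\ln N$.

Compute $A_I$ from the $Rn$ randomizers of all configurations together. By Lemma 1,
$$\sum_j2^{-j}\sum_{I\in\mathcal D_j}A_I\le3RN^2.$$
Hence at some level $j\in[j_0,j_1]$ the average of $A_I$ is at most $3RN^2/(j\lambda)$. By Markov's inequality, at most $2^{j-3}$ cells of that level have
$$A_I>A:=24RN^2/(j\lambda).$$
We can therefore choose a set $\mathcal S\subset\mathcal D_j$ of $2^{j-3}$ cells inside $[0,1/4]$ with $A_I\le A$.

**Two hypotheses.** Take $d=2j$ in Lemma 8, so that
$$\alpha=\frac jN\sqrt{\frac\lambda{12e^3R}}.$$
Since $2^j\le\sqrt N$, we have $2^j\alpha\le1$ for large $N$. Put $t_b=\frac\alpha{32}\int|t|\,d\nu_b$. By (5),
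$$\Delta:=t_1-t_0\ge\frac{c_0\alpha}{64j}\gtrsim\frac1N\sqrt{\frac\lambda R}.$$

Define $z\in(1/4,1)$ by $(1-z)^2=(1-t_0-t_1)/2$. Let $\mu$ be the law of $\min\{U,z\}$ for uniform $U$, and let $P$ be the cdf of the perturbed law in Lemma 8. That lemma applies for every seed. So the two joint laws of the seed and the reports are within $2^{j-3}e^{-j}\le1/2$ in total variation.

**Separation.** The tents of $\mathcal S$ have disjoint interiors, so
$$W(P,G_{\rm unif})=2^{-j-2}\sum_{I\in\mathcal S}|\theta_I|+\frac{(1-z)^2}2,$$
$$\Gamma(P):=W(P,G_{\rm unif})-W(P,G_{\rm zero})=2^{-j-2}\sum_{I\in\mathcal S}\big(|\theta_I|+\theta_I\big)-\frac{t_0+t_1}2 .$$
The means of the first quantity under the two hypotheses differ by $\Delta$. By symmetry of $\nu_b$, the means of $\Gamma(P)$ are $-\Delta/2$ and $\Delta/2$.

Both quantities have standard deviation at most $\alpha2^{-j/2}$, which is at most $\Delta/16$ when $j_0$ is large. By (6), $W(F,G_{\rm unif})$ and $\Gamma(F)$ deviate from the respective means by at most $\Delta/16+1/N$ in expectation.

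**Testing.** Average over the two hypotheses. Since their total variation distance is at most $1/2$, any estimate is at expected distance at least $\Delta/4$ from the mean of $W(P,G_{\rm unif})$. Likewise, any selection disagrees with the sign of the mean of $\Gamma(P)$ with probability at least $1/4$.

The selection loss is the positive or the negative part of $\Gamma(F)$, and both are 1-Lipschitz in $\Gamma(F)$. Both errors are therefore at least $\Delta/8-\Delta/16-1/N$. ∎

Thus no seed with a bounded number of values attains the rate of Theorem 1.

### 6.3 Case Study: Ordinary Haar Reports

Suppose that users answer only midpoint questions, each of the levels $0,\dots,J-1$ having probability $1/J$. This protocol is fixed. Equal allocation is also what the variance bounds of [1] suggest for $\epsilon<1$.

**Theorem 4.** For these reports, the best decoder has $\mathrm{Dist}=\Theta(\sqrt{\ln N}/N)$ for the worst single candidate.

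The proof is in Appendix C. For one distance, our results can be summarized as follows.

| Method | $N\times$ worst-case error |
|---|---|
| Best plug-in of a general-purpose cdf estimate | $\Theta(\ln N)$ |
| Best decoder of equally allocated Haar reports | $\Theta(\sqrt{\ln N})$ |
| Any fixed protocol | $\Omega(\sqrt{\ln\ln N})$ |
| Randomly cut wavelets | $\Theta(1)$ |

## 7 Related Work

### 7.1 Numerical Distributions under LDP

Cormode, Kulkarni and Srivastava [13] used Haar coefficients and level sampling for private range queries. Li et al. [2] introduced the square wave mechanism. Zhao et al. [1] proved the Wasserstein bound that we refine, and we reuse their encoding and randomizer.

Liu, Chang and Hu [3] determined sharp logarithmic rates for learning under integrated squared cdf error and critical Besov losses. The cosine family and the prior in Lemma 7 follow their work, which builds on [8, 14].

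### 7.2 Functional Estimation

Trigonometric approximation and moment matching for $L^1$ norms go back to Lepski, Nemirovski and Spokoiny [10], and were sharpened by Cai and Low [11]. Issartel [15] developed moment-matching lower bounds under LDP for additive functionals of discrete distributions. Lemma 8 is a version of that technique which tracks the information about each cell. Theorem 3 adds the competition between levels.

The estimator (8) borrows from multilevel Monte Carlo [16] the idea of estimating the terms of a telescoping sum with different sample sizes.

### 7.3 Selection and Shared Randomness

Locally private hypothesis selection in total variation is studied in [4–6]. Afzali, Ashtiani and Sabato [17] give constant-factor agnostic learners for structured univariate densities. Acharya et al. [18] showed that shared randomness helps in locally private testing on large alphabets. Like theirs, our hard instance is chosen after inspecting the randomizers.

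## 8 Conclusion

For $\epsilon\le1$, the logarithm in the wavelet bound is the extreme case of a $\ln\ln M$ cost for comparing the data with $M$ distributions. Random cut points attain this cost, and no protocol improves its order. A single Wasserstein distance can therefore be estimated at the parametric rate, but only with shared randomness. We have not determined the exact rate for fixed protocols, which lies between $\sqrt{\ln\ln N}/N$ and $\sqrt{\ln N}/N$.

## Appendix A. Proof of Lemma 7

The derivative of $P_\theta$ is $1+\sum_k\pi k\theta_k\cos(\pi ku)\ge1-\pi K^2/N\ge1/2$, so $P_\theta$ is a cdf. Give the coordinates independent priors with density $N\cos^2(\pi Nt/2)$ on $[-1/N,1/N]$. This density vanishes at the endpoints and has Fisher information $\pi^2N^2$. Condition on the seed and on the server's randomness.

**Information.** Let $S_k$ be the derivative in $\theta_k$ of the joint log-density of $\theta$ and the reports. It is the sum of the prior score and $n$ report scores, which are mutually orthogonal.

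A report has density $p_\theta(y)\ge1/e$ with respect to $\bar Q$. Its score is $\pi k\langle q_y,\cos(\pi k\,\cdot)\rangle/p_\theta(y)$. Lemma 1, applied to the functions $\sqrt2\cos(\pi ku)$, gives
$$\sum_k\frac{\mathbb ES_k^2}{k^2}\le\pi^2N^2\Big(\frac{\pi^2}6+\frac{3e}2\Big)\le60N^2.$$

**Integration by parts.** Put $s=\ln K/(240N)$, $\phi(x)=\tanh(x/s)$ and $f=P_\theta-\hat G$. Let
$$b_k=\int_0^1\phi(f(u))\sin(\pi ku)\,du .$$
Bessel's inequality gives $\sum_kb_k^2\le1/2$. Integrating by parts in $\theta_k$, with the reports held fixed, gives $\mathbb E\,\partial_kb_k=-\mathbb E[b_kS_k]$. Divide by $k$, sum, and apply Cauchy–Schwarz:
$$\mathbb E\int_0^1\phi'(f(u))\sum_{k=1}^K\frac{\sin^2(\pi ku)}k\,du\le6N.\tag{11}$$

**Anti-concentration.** For $u\in[1/4,3/4]$, the partial sums of $\cos(2\pi ku)$ are bounded by $1/\sin(\pi u)\le\sqrt2$. By Abel summation, the inner sum in (11) is then at least $(\ln K-\sqrt2)/2\ge\frac14\ln K$.

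Moreover, $\phi'\ge0$ everywhere and $\phi'\ge0.4/s$ on $[-s,s]$. So the expected measure of $\{u\in[1/4,3/4]:|f(u)|\le s\}$ is at most $60Ns/\ln K=1/4$. It follows that $\mathbb E\int|f|\ge s/4$. ∎

## Appendix B. Proof of Lemma 8

Switch the coordinates from $\nu_0$ to $\nu_1$ one at a time. By the triangle inequality and convexity, it suffices to bound each switch by $e^{-d/2}$ with the other coordinates fixed.

Let $p_i\ge1/e$ be the density of report $i$ when $\theta_I=0$, and put $\chi_i(y)=\langle q_{i,y},h_I\rangle/p_i(y)$. Under the product of the $p_i$, the variables $\chi_i$ are independent and centered. Their variances $v_i$ satisfy $\sum_iv_i\le eA$.

The likelihood ratio at $\theta_I=t$ is
$$\prod_i(1+t\chi_i)=\sum_{S\subseteq[n]}t^{|S|}\prod_{i\in S}\chi_i .$$
The products over different sets $S$ are orthogonal. Terms with $|S|\le d$ have the same average under both priors. Hence the squared $L^2$ distance between the two averaged ratios is at most
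$$4\sum_{|S|>d}\alpha^{2|S|}\prod_{i\in S}v_i\le4\sum_{k>d}\frac{(e\alpha^2A)^k}{k!}\le4\sum_{k>d}e^{-k}\le4e^{-d}.$$
Here we used $e\alpha^2A=d/e^2$ and $k!\ge(k/e)^k$. Total variation is at most half the $L^2$ distance. ∎

## Appendix C. Proof of Theorem 4

**Unbiased indicators.** Let $\mathcal U=\{k2^{-J}:1\le k\le2^J\}$. If user $i$ picked level $j_i$, put
$$Z_i(u)=u+\frac J\rho\sum_{I\in\mathcal D_{j_i}}Y_i(I)\Lambda_I(u),\qquad u\in\mathcal U.$$
By (2), $\mathbb EZ_i(u)=\mathbf 1(x_i\le u)$. Write $\zeta_i=Z_i-\mathbb EZ_i$.

Let $\tau(u,u')\ge1$ count the levels $j<J$ at which $u$ and $u'$ share a cell, and put $\sigma^2=2J/(n\rho^2)$. Since $\mathbb E\mathbf Y\mathbf Y^\top$ is the identity,
$$|\mathbb E\zeta_i(u)\zeta_i(u')|\le\frac{J\tau(u,u')}{4\rho^2}+1\le n\sigma^2\tau(u,u').\tag{12}$$
For independent uniform $u,u'\in\mathcal U$, we have $\mathrm P(\tau\ge k)\le2^{1-k}$. Hence $\mathbb Ee^{\tau/2}=O(1)$.

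**The decoder.** Set $T=1/(\sqrt2\sigma)$ and
$$\varphi(x)=\frac2\pi\int_0^T\frac{1-\cos tx}{t^2}\,dt.$$
With $T=\infty$ this expression equals $|x|$, so $0\le|x|-\varphi(x)\le4/(\pi T)$. Differentiation gives $\|\varphi^{(k)}\|_\infty\le2T^{k-1}$ for $k\ge1$.

Let $\Phi_u$ be the multilinear polynomial that agrees with $\varphi(\frac1n\sum_iz_i-G(u))$ on $\{0,1\}^n$. Output
$$\tilde W=2^{-J}\sum_{u\in\mathcal U}\Phi_u\big(Z_1(u),\dots,Z_n(u)\big).$$
By independence, the term at $u$ has mean $\varphi(F(u)-G(u))$. Since $F-G$ has variation at most 2, the bias is at most $4/(\pi T)+2^{1-J}\lesssim\sigma$.

**The variance.** Expand $\Phi_u$ in the products $\prod_{i\in S}\zeta_i(u)$. For $|S|=k\ge1$, the coefficient is a $k$-th finite difference of $\varphi$ with step $1/n$. Its absolute value is thus at most $2T^{k-1}n^{-k}$.

Products over different sets $S$ are orthogonal, also at different points $u$. By (12),
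$$\operatorname{Var}\tilde W\le\sum_{k\ge1}\binom nk\frac{4T^{2k-2}}{n^{2k}}\,\mathbb E(n\sigma^2\tau)^k\le\frac4{T^2}\,\mathbb Ee^{\tau/2}\lesssim\sigma^2 .$$
As $\sigma\asymp\sqrt{\ln N}/N$, this proves the upper bound.

**The lower bound.** Compare data drawn from the densities $1$ and $1+t\,h_{[0,1]}$, where $t=\sqrt J/(2N)$. Their distances to $G_{\rm unif}$ are $0$ and $t/4$.

Only reports of level $0$ have different laws. The $\chi^2$-divergence of one report is $\rho^2t^2/J\le1/(16n)$. So the Kullback–Leibler divergence of all reports is at most $1/16$, and their total variation distance is below $1/2$. With (6), every decoder has error at least $t/16-1/(2N)\gtrsim\sqrt{\ln N}/N$. ∎
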